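\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\title{The inertia of a matrix with small separators\\ is easy to compute stably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a deterministic algorithm that factors a sparse symmetric indefinite
  matrix, counts its negative eigenvalues, and solves linear systems with it.
  The algorithm is backward stable in working precision on every input, with no
  growth factor in the error bound. Its cost is bounded in advance by the
  sparsity pattern: $O(nb^2)$ operations for bandwidth or treewidth $b$, and
  $O(n^{3/2})$ for a planar pattern. These match the bounds for Cholesky
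  factorization of a positive definite matrix. Tridiagonalization, the standard
  way to get a count with such a guarantee, takes $O(n^2b)$ operations on a band
  and $O(n^3)$ in general. On tridiagonal matrices, the algorithm gives a
  backward stable Sturm count with linear work and logarithmic parallel depth.
\end{abstract}

\section{Introduction}

The inertia of a symmetric matrix $A$ is the number of its negative, zero, and
positive eigenvalues. Optimizers use it to tell minima from saddles, and
eigensolvers use the inertia of $A-\theta I$ to locate eigenvalues. For an
$n\times n$ tridiagonal matrix, the Sturm recurrence counts the negative
eigenvalues in $O(n)$ operations. Kahan \cite{kahan} showed sixty years ago that
this count is backward stable: in floating point, it returns the exact answer for
a matrix within a few rounding errors of $A$. Other sparsity patterns have been
harder. A good elimination order keeps the matrix sparse, but when $A$ is
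indefinite, that order can run into tiny pivots even if $A$ is well conditioned.

The known remedies each give something up. Orthogonal reduction to tridiagonal
form is always stable, but costs $O(n^2b)$ for bandwidth $b$ \cite{schwarz}. The
pivoting of Bunch and Kaufman \cite{bunch-kaufman} preserves only the narrowest
bands. Multifrontal solvers postpone bad pivots \cite{duff-reid}, and the
postponed pivots can pile up into large dense blocks. Perturbing the bad pivots
instead \cite{duff-pralet} sacrifices a constant fraction of the digits, so an
accurate count needs extended precision. Snap-back pivoting \cite{irony-toledo}
and retraction \cite{kaufman} preserve a band, but their known bounds on element
growth are exponential. Sparse QR solves systems stably but doesn't reveal the
inertia. Druinsky, Carlebach, and Toledo \cite{druinsky} revived a factorization
of Wilkinson's that reveals the inertia with bounded fill, but it has no
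guarantee that the count is stable. Divide and conquer with fast multipole sums
\cite{gu-eisenstat,ou-xia} finds all the eigenvalues of a narrow band in nearly
linear time, but it pays extra logarithmic factors, and its cost bound is no
better than $n^2$ on a planar mesh. Even the tridiagonal case has a gap. The
Sturm recurrence can be evaluated in $O(\log n)$ parallel steps by parallel
prefix. Demmel \cite{demmel} discusses this as an instance of the tradeoff
between parallelism and stability, and Mathias \cite{mathias} showed that the
method is indeed unstable. To our knowledge, it has remained open whether the
inertia can be computed with guaranteed backward stability in working precision
at the cost of band or nested dissection Cholesky, and whether a Sturm count can
have that guarantee with linear work and logarithmic depth.

This article answers both questions affirmatively. Our method resembles
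Rahimi's algorithm for inverting the Hessian of a deep net \cite{rahimi}. That
Hessian contains the inverse of a large matrix. Rahimi leaves the inverse
unevaluated, and represents it by two auxiliary vectors at each interface between
layers. We treat the inverse inside a Schur complement similarly. We show that
two auxiliary vectors per interface always suffice, and that they can be chosen so
that no large number ever appears. To choose them, we split the pivot block into
its positive and negative eigenspaces, and compress each one separately.

The compression step has precedents. Rotating a block so that most of its
variables decouple, and then eliminating them, is how hierarchically semiseparable
matrices are factored. Xia et al.\ \cite{xia} do this for positive definite
matrices. Xi, Xia, and Chan \cite{xi} do it to compute inertia, but in the
indefinite case the decoupled block can be singular. F\"urer, Hoppen, and Trevisan
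\cite{furer} compute the inertia for treewidth $b$ in $O(nb^2)$ operations of exact
arithmetic by carrying $O(b)$ uneliminated rows up a tree. What we add is the
split by sign, and the proof that it makes the whole elimination stable.

\section{Overview}

We want to factor $A$ along a prescribed tree of separators without ever dividing
by an indefinite pivot block. The plan is as follows:
\begin{enumerate}
  \item At each node of the tree, gather a pivot block $F$ and its coupling $C$ to
        the $s$ variables on the node's boundary.
  \item Diagonalize $F$. This splits it into a positive semidefinite half and a
        negative definite half that don't interact.
  \item Rotate each half so that at most $s$ of its variables touch the boundary.
  \item Eliminate the other variables. Each half has one sign, so this causes no
        growth, and the signs of the pivots are known beforehand.
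  \item Hand the at most $2s$ survivors to the parent as auxiliary variables. They
        stand in for the Schur complement, which is never formed.
\end{enumerate}
Algorithm \ref{alg:node} lists the work done at one node. The computed number of
negative eigenvalues of $A$ is the sum of $e_-$ over all nodes.

\begin{algorithm}
  \caption{Eliminate all but $2s$ variables of a pivot block.}
  \label{alg:node}
  \begin{algorithmic}[1]
    \Require A symmetric $m\times m$ matrix $F$ and an $m\times s$ matrix $C$.
    \Ensure Factors $Q,R,J$, and a pair $(G,B)$ with at most $2s$ rows.
    \State Diagonalize $F=U_+D_+U_+^\top+U_-D_-U_-^\top$, where $D_+$ holds the
    $m_+$ nonnegative eigenvalues and $D_-$ holds the $m_-$ negative ones.
    \For{each sign $\pm$}
    \State Set $k_\pm=\min(m_\pm,s)$ and $e_\pm=m_\pm-k_\pm$.
    \State By QR and a reordering, write
    $U_\pm^\top C=Z_\pm\left[\begin{smallmatrix}0\\B_\pm\end{smallmatrix}\right]$,
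    with $Z_\pm$ orthogonal and $B_\pm$ of size $k_\pm\times s$.
    \State Compute the triangular QR factor
    $T_\pm=\left[\begin{smallmatrix}T^\pm_{11}&T^\pm_{12}\\0&T^\pm_{22}\end{smallmatrix}\right]$
    of $|D_\pm|^{1/2}Z_\pm$, with $T_{11}^\pm$ of order $e_\pm$.
    \State Set $G_\pm=(T^\pm_{22})^\top T^\pm_{22}$.
    \EndFor
    \State Set $Q=[\,U_+Z_+\;\;U_-Z_-\,]$, with its columns regrouped in the order
    $e_+,e_-,k_+,k_-$.
    \State Set $R=[\,T_{11}^+\oplus T_{11}^-\;\;\;T_{12}^+\oplus T_{12}^-\,]$ and
    $J=I_{e_+}\oplus(-I_{e_-})$.
    \State Set $G=G_+\oplus(-G_-)$ and
    $B=\left[\begin{smallmatrix}B_+\\B_-\end{smallmatrix}\right]$.
  \end{algorithmic}
\end{algorithm}

\section{Notation}\label{sec:notation}

Throughout, $A$ is a nonzero real symmetric $n\times n$ matrix, $\|\cdot\|$ is the
Euclidean or spectral norm, $X\oplus Y$ is a block-diagonal matrix, and $X_{:i}$ is
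the $i$th column of $X$. Blocks may be empty. The graph of $A$ joins $i\neq j$ when
$A_{ij}\ne0$.

A \emph{separator tree} for $A$ is a rooted tree, with at most two children per
node, together with a partition of the variables into sets $V_t$, one per node $t$.
Two adjacent variables must belong to the same node, or to a node and one of its
ancestors. The \emph{boundary} $\partial_t$ consists of the variables of the proper
ancestors of $t$ that are adjacent to some variable in the subtree of $t$. The root
has an empty boundary, and a child $c$ of $t$ has
$\partial_c\subseteq V_t\cup\partial_t$. We write
\[
  w_t\equiv\max(1,|V_t|+|\partial_t|),\qquad w\equiv\max_t w_t,\qquad
  h\equiv\text{the number of levels of the tree}.
\]
This is the tree used by nested dissection \cite{george,lrt}, and $w_t$ is the
order of the dense front that Cholesky factorization would form at $t$. The tree
depends only on the pattern of $A$, and we take it as given.

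We use the standard model of floating point arithmetic, with unit roundoff $u$ and
no overflow or underflow. We rely on four standard facts about dense matrices. In
each, $\eta$ is $u$ times a fixed polynomial in the dimensions, and is assumed
small.
\begin{enumerate}
  \item[(F1)] A symmetric eigensolver applied to $F$ returns a diagonal $D$ and a
        matrix $\hat U$ such that, for some exactly orthogonal $U$,
        $\|\hat U-U\|\le\eta$ and $\|U^\top FU-D\|\le\eta\|F\|$
        \cite[Section 4.7]{lapack}.
  \item[(F2)] Householder QR applied to $X$ returns an upper trapezoidal $T$ and a
        matrix $\hat Z$ such that, for some exactly orthogonal $Z$,
        $\|\hat Z-Z\|\le\eta$ and $\|(Z^\top X-T)_{:i}\|\le\eta\|X_{:i}\|$ for
        every $i$ \cite[Section 19.3]{higham}.
  \item[(F3)] The $i$th column of a computed product $XY$ has error at most
        $\eta\|X\|\|Y_{:i}\|$ \cite[Section 3.5]{higham}.
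  \item[(F4)] Substitution in a nonsingular triangular system $Tx=f$ returns the
        exact solution of $(T+\Delta)x=f$, with $|\Delta|\le\eta|T|$ entrywise
        \cite[Section 8.1]{higham}.
\end{enumerate}
We only apply these to matrices of order $O(w)$. Our bounds are stated in terms of
\[
  \eps\equiv p(w)\,u,
\]
where $p$ is a sufficiently large polynomial that depends only on these four
routines. We always assume $\eps h\le1/2$.

Eigensolvers are iterative. We follow the custom of charging $O(m^3)$ operations
for one of order $m$, which ignores the dependence of the iteration count on $u$.
This convention affects one call per node, and every other step is direct.

\section{Elimination, the lifted way}

Suppose the variables we want to eliminate have the diagonal block $F$, and are
coupled through $C$ to $s$ boundary variables $x$:
\[
  \begin{bmatrix}F&C\\C^\top&N\end{bmatrix}.
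\]
Ordinary elimination replaces $N$ by $N-C^\top F^{-1}C$. When $F$ is nearly
singular, the terms of this update are huge, and rounding them destroys $N$. We
could avoid the inverse by keeping $F^{-1}Cx$ as an auxiliary variable, but that
vector is as long as the block we set out to eliminate. When $F$ has one sign, a
shorter vector will do.

\begin{observation}\label{obs:definite}
  Let $T=\left[\begin{smallmatrix}T_{11}&T_{12}\\0&T_{22}\end{smallmatrix}\right]$.
  Then
  \[
    T^\top T=\begin{bmatrix}T_{11}&T_{12}\end{bmatrix}^\top
    \begin{bmatrix}T_{11}&T_{12}\end{bmatrix}+\left(0\oplus T_{22}^\top T_{22}\right),
  \]
  and both terms on the right have norm at most $\|T^\top T\|$.
\end{observation}

In other words, eliminating the leading variables of a semidefinite block never
increases its norm, however small the pivots are. If we first rotate the block so
that only its last $s$ variables touch the boundary, the elimination doesn't alter
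$N$ either.

Algorithm \ref{alg:node} applies this to both halves of an indefinite $F$. In exact
arithmetic, when $F$ is nonsingular, it rewrites the update as
\[
  C^\top F^{-1}C=B_+^\top G_+^{-1}B_+-B_-^\top G_-^{-1}B_-.
\]
It evaluates neither inverse. Instead it keeps the auxiliary vectors
$y=-G_+^{-1}B_+x$ and $z=G_-^{-1}B_-x$, and continues with the lifted matrix
\begin{equation}\label{eq:lifted}
  \begin{bmatrix}G_+&0&B_+\\0&-G_-&B_-\\B_+^\top&B_-^\top&N\end{bmatrix}
\end{equation}
in the variables $(y,z,x)$. This matrix makes sense even when $F$ is singular.
Appendix \ref{sec:example} works through an example. Appendix \ref{sec:one-node}
shows that the step survives rounding:

\begin{claim}\label{claim:node}
  Let $m\le5w$ and $s\le w$, and let $\hat Q,R,J,G,B$ be the output of Algorithm
  \ref{alg:node} in floating point. There is an exactly orthogonal $Q$ such that
  \begin{equation}\label{eq:node}
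    Q^\top FQ=R^\top JR+(0\oplus G)+E_F,\qquad
    Q^\top C=\begin{bmatrix}0\\B\end{bmatrix}+E_C,
  \end{equation}
  where
  \[
    \|E_F\|\le\eps\|F\|,\qquad
    \|(E_C)_{:i}\|\le\frac{\eps}{\sqrt w}\|C_{:i}\|\ \text{ for all }i,\qquad
    \max\left(\|R\|^2,\|G\|\right)\le(1+\eps)\|F\|.
  \]
  Multiplying a vector $v$ by $\hat Q$ or $\hat Q^\top$ in floating point gives $Qv$
  or $Q^\top v$ with error at most $\eps\|v\|$.
\end{claim}

The claim needs no gap between the positive and negative eigenvalues of $F$. The
step takes $O((m+s)^3)$ operations.

\section{The inertia}

To factor $A$, we visit the levels of the tree from the deepest one to the root. A
node $t$ receives pairs $(G_1,B_1)$ and $(G_2,B_2)$ from its children. A missing
child contributes an empty pair. The columns of $B_c$ are indexed by $\partial_c$,
and we pad them with zeros so that they are indexed by $V_t\cup\partial_t$. The
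node then runs Algorithm \ref{alg:node} on
\begin{equation}\label{eq:front}
  F_t\equiv\begin{bmatrix}
    G_1&0&B_1[:,V_t]\\
    0&G_2&B_2[:,V_t]\\
    B_1[:,V_t]^\top&B_2[:,V_t]^\top&A[V_t,V_t]
  \end{bmatrix},\qquad
  C_t\equiv\begin{bmatrix}B_1[:,\partial_t]\\B_2[:,\partial_t]\\A[V_t,\partial_t]\end{bmatrix}.
\end{equation}
Assembling these matrices only copies numbers. Each child sends at most
$2|\partial_c|\le2w_t$ variables, so $F_t$ has order at most $5w_t$, whatever the
entries of $A$ are. At the root $s=0$, and everything that remains is eliminated.

Let $\nu$ be the sum of $e_-$ over all nodes. Our main result, proved in Appendix
\ref{sec:all-nodes}, is the following.

\begin{claim}\label{claim:main}
  Let $\delta\equiv4\eps h^2\|A\|$. The factors computed in floating point represent
  an orthogonal matrix $\mathcal Q$, an upper triangular matrix $\mathcal R$, and a
  diagonal matrix of signs $\mathcal J$ with $\nu$ negative entries, such that
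  \begin{equation}\label{eq:factorization}
    A+E=\mathcal Q\,\mathcal R^\top\mathcal J\,\mathcal R\,\mathcal Q^\top,
    \qquad\|E\|<\delta,\qquad\|\mathcal R\|^2\le2h^2\|A\|.
  \end{equation}
  Moreover, $\nu$ is exactly the number of negative eigenvalues of a nonsingular
  symmetric matrix at distance less than $\delta$ from $A$. Consequently,
  \begin{equation}\label{eq:count}
    \#\{i:\lambda_i(A)\le-\delta\}\;\le\;\nu\;\le\;\#\{i:\lambda_i(A)<\delta\}.
  \end{equation}
\end{claim}

In particular, the inertia is exactly right when $A$ has no eigenvalue in
$(-\delta,\delta)$. The claim assumes nothing about the conditioning of $A$ or of
its submatrices.

Equation (\ref{eq:count}) also lets us find the $k$th smallest eigenvalue by
bisection. For $|\theta|=O(\|A\|)$, a count of at least $k$ for $A-\theta I$
certifies $\lambda_k\le\theta+O(\delta)$, and a smaller count certifies
$\lambda_k\ge\theta-O(\delta)$. So $O(\log(1/u))$ counts locate $\lambda_k$ to
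within $O(\delta)$, even if the computed counts aren't monotone in $\theta$.

The factorization takes $O(\sum_tw_t^3)$ operations and $O(\sum_tw_t^2)$ storage.
The nodes on a level don't depend on each other, so it runs in $h$ parallel rounds.

\section{Applying the inverse}

The same factors solve $Ax=f$. Partition each node's factor as $R=[R_1\;R_2]$, where
$R_1$ is square and upper triangular. On the way up the tree, a node stacks the
vectors it receives from its children with $f[V_t]$ to get $f_t$. It solves
\begin{equation}\label{eq:up}
  \begin{bmatrix}R_1^\top&0\\R_2^\top&I\end{bmatrix}
  \begin{bmatrix}v\\f'\end{bmatrix}=Q^\top f_t,
\end{equation}
keeps $v$, and sends $f'$ to its parent. On the way down, it receives the values
$x'$ of its auxiliary variables, and computes $\xi$ and $x_t$ from
\begin{equation}\label{eq:down}
  R_1\xi+R_2x'=Jv,\qquad x_t=Q\begin{bmatrix}\xi\\x'\end{bmatrix}.
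\end{equation}
The vector $x_t$ contains $x[V_t]$ and the values of the children's auxiliary
variables. Appendix \ref{sec:solve} shows that these two sweeps are backward
stable:

\begin{claim}\label{claim:solve}
  Suppose every $R_1$ is nonsingular, which holds whenever $A$ has no eigenvalue in
  $(-\delta,\delta)$. Then the computed solution satisfies $(A+\Delta A)x=f$ for a
  symmetric $\Delta A$ with $\|\Delta A\|\le128\,\eps h^2\|A\|$.
\end{claim}

Each solve takes $O(\sum_tw_t^2)$ operations.

\section{Bands, meshes, and Hessians}

It remains to exhibit trees that are both cheap and shallow. A matrix of bandwidth
$b$ is block-tridiagonal with $L=\lceil n/b\rceil$ blocks. Put the middle block at
the root and recurse on both sides. The resulting tree has $L$ nodes, with
$|V_t|\le b$, $|\partial_t|\le2b$, and $h=\lceil\log_2(L+1)\rceil$.

\begin{observation}\label{obs:band}
  For bandwidth $b$, the factorization and the count take $O(nb^2)$ operations and
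  $O(nb)$ storage, in $O(\log n)$ parallel rounds. The backward error is
  $O(p(3b)\,u\log^2n)\|A\|$.
\end{observation}

When $b=1$, every $F_t$ has order at most $9$. This gives a Sturm count with $O(n)$
work, $O(\log n)$ depth, and backward error $O(u\log^2n)\|A\|$.

For other patterns, say that a graph has \emph{$\sigma$-separators} if the
following holds for every subgraph on $N$ vertices and every choice of nonnegative
vertex weights: deleting at most $\sigma(N)$ vertices leaves two mutually
nonadjacent sets, each with at most $2/3$ of the total weight. Graphs of treewidth
$b$ have $\sigma=b+1$ \cite{robertson-seymour}, and planar graphs have
$\sigma=\sqrt{8N}$ \cite{lipton-tarjan}. Appendix \ref{sec:trees} adapts the nested
dissection of \cite{lrt} to show the following.

\begin{claim}\label{claim:trees}
  If the graph of $A$ has treewidth $b\ge1$, it has a separator tree with
  $h=O(\log n)$, $w=O(b)$, and $\sum_tw_t^3=O(nb^2)$. If it has
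  $cN^\gamma$-separators for constants $c\ge1$ and $1/3<\gamma<1$, it has a separator
  tree with $h=O(\log n)$, $w=O(n^\gamma)$, and $\sum_tw_t^3=O(n^{3\gamma})$.
\end{claim}

So planar patterns cost $O(n^{3/2})$ operations, and three-dimensional meshes with
$\gamma=2/3$ cost $O(n^2)$.

The method also applies to dense matrices that can be lifted to sparse ones. Rahimi
\cite{rahimi} shows that the Hessian of an $L$-layer network has the form
\[
  H=S_{11}+S_{12}M^{-1}D+D^\top M^{-\top}S_{12}^\top+D^\top M^{-\top}S_{22}M^{-1}D,
\]
where $S_{11}$, $S_{22}$, and $D$ are block-diagonal, and $S_{12}$ and $M$ couple
only adjacent layers. Reordering and negating some equations of his lifted system
makes it symmetric:
\[
  \K\equiv\begin{bmatrix}S_{11}&S_{12}&D^\top\\S_{12}^\top&S_{22}&-M^\top\\D&-M&0\end{bmatrix}.
\]
If each layer has at most $d$ parameters and $d$ activations, grouping the variables
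by layer gives $\K$ bandwidth $O(d)$. Let $q$ be the order of $M$, and let
$\kappa\equiv\|\K\|\|M^{-1}\|\ge1$.

\begin{observation}
  Let $\nu$ be the count computed for $\K$, and suppose $16\kappa^2\eps h^2\le1$. Then
  $\nu-q$ is the number of negative eigenvalues of a symmetric matrix within
  $O(\kappa^4\eps h^2)\|\K\|$ of $H$.
\end{observation}

To see this, scale so that $\|\K\|=1$. The Hessian is the Schur complement in $\K$
of the block
\[
  W\equiv\begin{bmatrix}S_{22}&-M^\top\\-M&0\end{bmatrix},\qquad\text{whose inverse is}\qquad
  W^{-1}=-\begin{bmatrix}0&M^{-1}\\M^{-\top}&M^{-\top}S_{22}M^{-1}\end{bmatrix}.
\]
The matrix $W$ is nonsingular and has a zero diagonal block of half its order, so it
has exactly $q$ negative eigenvalues. Also $\|W^{-1}\|\le2\kappa^2$. By Claim
\ref{claim:main}, $\nu$ is the exact count for a perturbation of $\K$ of norm less
than $\delta\le1/(4\kappa^2)$. This perturbation preserves the inertia of $W$, and
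moves $W^{-1}$ by at most $8\kappa^4\delta$. It therefore moves the Schur complement
by $O(\kappa^4\delta)$. The observation follows because the inertias of a block and
of its Schur complement add up to that of the whole matrix. This count takes
$O(Ld^3)$ operations.

\section{Conclusion}

A symmetric indefinite matrix can be factored along any separator tree, with pivot
blocks at most five times the order of Cholesky's fronts, and with a backward error
bound that holds for every input. The factorization reveals the inertia and solves
linear systems. It avoids element growth by passing each Schur complement up the
tree in lifted form, as a positive and a negative block.

The guarantee is normwise, so it doesn't reproduce the componentwise accuracy of the
serial tridiagonal recurrence. The cost matches Cholesky's bounds on the families
above, but on a tree with many tiny nodes that have large boundaries,
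$\sum_tw_t^3$ can be much larger than Cholesky's operation count. The constant
factor is also larger, since each node diagonalizes a dense matrix, and we have not
measured it. In practice, it may be best to run an ordinary multifrontal solver, and
to call Algorithm \ref{alg:node} only at the nodes where postponed pivots accumulate.

\begin{thebibliography}{99}

\bibitem{lapack} E.~Anderson et al. \emph{LAPACK Users' Guide}. SIAM, third edition, 1999.

\bibitem{bunch-kaufman} J.~R. Bunch and L.~Kaufman. Some stable methods for calculating inertia and solving symmetric linear systems. \emph{Math. Comp.}, 31, 1977.

\bibitem{demmel} J.~W. Demmel. Trading off parallelism and numerical stability. LAPACK Working Note 53, 1992.

\bibitem{druinsky} A.~Druinsky, E.~Carlebach, and S.~Toledo. Wilkinson's inertia-revealing factorization and its application to sparse matrices. \emph{Numer. Linear Algebra Appl.}, 25, 2018.

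\bibitem{duff-pralet} I.~S. Duff and S.~Pralet. Towards stable mixed pivoting strategies for the sequential and parallel solution of sparse symmetric indefinite systems. \emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.

\bibitem{duff-reid} I.~S. Duff and J.~K. Reid. The multifrontal solution of indefinite sparse symmetric linear equations. \emph{ACM Trans. Math. Software}, 9, 1983.

\bibitem{furer} M.~F\"urer, C.~Hoppen, and V.~Trevisan. Efficient diagonalization of symmetric matrices associated with graphs of small treewidth. In \emph{ICALP}, 2020.

\bibitem{george} A.~George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10, 1973.

\bibitem{gu-eisenstat} M.~Gu and S.~C. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. \emph{SIAM J. Matrix Anal. Appl.}, 16, 1995.

\bibitem{higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

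\bibitem{irony-toledo} D.~Irony and S.~Toledo. The snap-back pivoting method for symmetric banded indefinite matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.

\bibitem{kahan} W.~Kahan. Accurate eigenvalues of a symmetric tri-diagonal matrix. Technical Report CS41, Stanford University, 1966.

\bibitem{kaufman} L.~Kaufman. The retraction algorithm for factoring banded symmetric matrices. \emph{Numer. Linear Algebra Appl.}, 14, 2007.

\bibitem{lrt} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16, 1979.

\bibitem{lipton-tarjan} R.~J. Lipton and R.~E. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.}, 36, 1979.

\bibitem{mathias} R.~Mathias. The instability of parallel prefix matrix multiplication. \emph{SIAM J. Sci. Comput.}, 16, 1995.

\bibitem{ou-xia} X.~Ou and J.~Xia. SuperDC: Superfast divide-and-conquer eigenvalue decomposition with improved stability for rank-structured matrices. \emph{SIAM J. Sci. Comput.}, 44, 2022.

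\bibitem{rahimi} A.~Rahimi. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096, 2026.

\bibitem{robertson-seymour} N.~Robertson and P.~D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms}, 7, 1986.

\bibitem{schwarz} H.~R. Schwarz. Tridiagonalization of a symmetric band matrix. \emph{Numer. Math.}, 12, 1968.

\bibitem{xi} Y.~Xi, J.~Xia, and R.~Chan. A fast randomized eigensolver with structured LDL factorization update. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.

\bibitem{xia} J.~Xia, S.~Chandrasekaran, M.~Gu, and X.~S. Li. Fast algorithms for hierarchically semiseparable matrices. \emph{Numer. Linear Algebra Appl.}, 17, 2010.

\end{thebibliography}

\appendix

\section{The rounding errors}

\subsection{The error at one node}\label{sec:one-node}

We prove Claim \ref{claim:node}. Here $\eta$ stands for $u$ times a polynomial in
$w$ that may increase from line to line. The matrices $D_\pm$, $B_\pm$, $T_\pm$, and
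$G_\pm$ are the computed ones.

Fact (F1) gives an orthogonal $U=[U_+\;U_-]$ with $\|\hat U-U\|\le\eta$ and
\begin{equation}\label{eq:eig-error}
  \|U^\top FU-(D_+\oplus D_-)\|\le\eta\|F\|.
\end{equation}
In particular, $\|D_\pm\|\le(1+\eta)\|F\|$. We split by the signs of the computed
eigenvalues, so $D_\pm=\pm|D_\pm|$ holds exactly.

By (F3) and $\|\hat U-U\|\le\eta$, the $i$th column of the computed product
$\hat U_\pm^\top C$ is within $\eta\|C_{:i}\|$ of $U_\pm^\top C_{:i}$. Applying (F2)
to this product gives an orthogonal $Z_\pm$ with $\|\hat Z_\pm-Z_\pm\|\le\eta$ and
\begin{equation}\label{eq:coupling-error}
  \left\|\left(Z_\pm^\top U_\pm^\top C-\begin{bmatrix}0\\B_\pm\end{bmatrix}\right)_{:i}\right\|
  \le\eta\|C_{:i}\|.
\end{equation}

The computed matrix $|D_\pm|^{1/2}\hat Z_\pm$ is within $\eta\|F\|^{1/2}$ of
$|D_\pm|^{1/2}Z_\pm$. Applying (F2) again gives an orthogonal $Y_\pm$ with
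$\|Y_\pm T_\pm-|D_\pm|^{1/2}Z_\pm\|\le\eta\|F\|^{1/2}$. Taking Gram matrices removes
$Y_\pm$:
\begin{equation}\label{eq:gram-error}
  \|T_\pm^\top T_\pm-Z_\pm^\top|D_\pm|Z_\pm\|\le\eta\|F\|,\qquad
  \|T_\pm\|^2\le(1+\eta)\|F\|.
\end{equation}
We compute one triangle of $G_\pm$ and copy it to the other. So $G_\pm$ is symmetric,
and by (F3) it is within $\eta\|F\|$ of $(T_{22}^\pm)^\top T_{22}^\pm$.

Let $Q\equiv U(Z_+\oplus Z_-)\Pi$, where $\Pi$ is the regrouping in Algorithm
\ref{alg:node}. By (\ref{eq:eig-error}) and (\ref{eq:gram-error}), $Q^\top FQ$ is
within $\eta\|F\|$ of
\[
  \Pi^\top\left(T_+^\top T_+\oplus(-T_-^\top T_-)\right)\Pi.
\]
By Observation \ref{obs:definite}, this matrix is within $\eta\|F\|$ of
$R^\top JR+(0\oplus G)$. That bounds $E_F$, and (\ref{eq:coupling-error}) bounds
$E_C$. Up to the order of its columns, $R$ is a submatrix of $T_+\oplus T_-$, and so
is $T_{22}^+\oplus T_{22}^-$. Hence $\|R\|^2$ and $\|G\|$ are at most
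$(1+\eta)\|F\|$. Finally, (F3) gives $\|\hat Q-Q\|\le\eta$, and then the statement
about multiplying vectors. Choosing $p$ so that $\eps\ge\sqrt w\,\eta$ proves the
claim.

\subsection{The error on one level}\label{sec:one-level}

Round $j$ processes the $j$th level from the bottom. After it, the remaining
variables are the auxiliary variables of that level and the original variables of
the levels above it. We call the latter \emph{untouched}. Let $A_0\equiv A$, and let
\[
  A_j\equiv\begin{bmatrix}\mathbf G&\mathbf B\\\mathbf B^\top&N\end{bmatrix}.
\]
Here $\mathbf G$ is the direct sum of the computed $G_t$ on the level, $\mathbf B$
stacks the computed $B_t$ padded with zero columns, and $N$ is the principal
submatrix of $A$ on the untouched variables. The matrix $A_h$ is empty.

No node on a level is an ancestor of another, so the variables gathered by different
nodes in (\ref{eq:front}) aren't coupled to each other. Therefore, up to the order of
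the variables,
\[
  A_{j-1}=\begin{bmatrix}\mathbf F&\mathbf C\\\mathbf C^\top&N\end{bmatrix},
\]
where $\mathbf F$ is the direct sum of the $F_t$, and $\mathbf C$ stacks the padded
$C_t$.

Combine the errors of Claim \ref{claim:node} in the same way, into $\mathbf E_F$ and
$\mathbf E_C$. The first is block-diagonal, so
$\|\mathbf E_F\|\le\eps\|\mathbf F\|$. The blocks of the second can share columns,
which is why we kept track of its columns separately. Each block has at most $w$
nonzero columns, so for any vector $x$, Cauchy--Schwarz gives
\[
  \|\mathbf E_Cx\|^2
  \le\sum_tw\sum_{i\in\partial_t}x_i^2\,\frac{\eps^2}{w}\|(C_t)_{:i}\|^2
  =\eps^2\sum_ix_i^2\|\mathbf C_{:i}\|^2
  \le\eps^2\|\mathbf C\|^2\|x\|^2.
\]
Hence $\|\mathbf E_C\|\le\eps\|\mathbf C\|$.

Let $\mathbf Q_j$ be the direct sum of the exact $Q_t$ and the identity on the
untouched variables, with its columns ordered so that the eliminated variables come
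first. Let $\mathbf R_j$ and $\mathbf J_j$ collect the $R_t$ and $J_t$ in the same
order, with $\mathbf R_j$ padded by zero columns for the untouched variables. Then
$\mathbf R_j=[\mathbf R_{j1}\;\mathbf R_{j2}]$ with $\mathbf R_{j1}$ upper triangular,
and (\ref{eq:node}) becomes
\begin{equation}\label{eq:level}
  \mathbf Q_j^\top A_{j-1}\mathbf Q_j
  =\mathbf R_j^\top\mathbf J_j\mathbf R_j+(0\oplus A_j)+E_j,
\end{equation}
where
\[
  \|E_j\|\le\|\mathbf E_F\|+\|\mathbf E_C\|\le2\eps\|A_{j-1}\|,\qquad
  \|\mathbf R_j\|^2\le(1+\eps)\|A_{j-1}\|.
\]

\subsection{Combining the levels}\label{sec:all-nodes}

We first bound $\|A_j\|$. Let $c_j$ be the norm of
$\left[\begin{smallmatrix}\mathbf B\\N\end{smallmatrix}\right]$, the columns of $A_j$
that belong to untouched variables, with $c_0=\|A\|$. These columns arise from a
subset of the untouched columns of $A_{j-1}$ by applying an orthogonal matrix,
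subtracting $\mathbf E_C$, and deleting zero rows. So $c_j\le(1+\eps)c_{j-1}$, and
$\|\mathbf B\|\le c_j\le(1+\eps)^j\|A\|$. It follows that
\[
  \|A_j\|\le\max(\|\mathbf G\|,\|N\|)+\|\mathbf B\|
  \le\max\left((1+\eps)\|A_{j-1}\|,\|A\|\right)+(1+\eps)^j\|A\|.
\]
By induction, $\|A_j\|\le(1+\eps)^j(j+1)\|A\|$. Since $\eps h\le1/2$, we have
$(1+\eps)^h<2$. So for $1\le j\le h$,
\begin{equation}\label{eq:growth}
  \|A_{j-1}\|<2j\|A\|,\qquad\|\mathbf R_j\|^2<2j\|A\|,\qquad\|E_j\|<4\eps j\|A\|.
\end{equation}

Now work down from the empty matrix $A_h$. Suppose
$A_j+E'=\mathcal Q'\mathcal R'^\top\mathcal J'\mathcal R'\mathcal Q'^\top$ is a
factorization of the form (\ref{eq:factorization}). Substituting it into
(\ref{eq:level}) gives one for $A_{j-1}$, with
\[
  \mathcal Q=\mathbf Q_j(I\oplus\mathcal Q'),\qquad
  \mathcal R=\begin{bmatrix}\mathbf R_{j1}&\mathbf R_{j2}\mathcal Q'\\0&\mathcal R'\end{bmatrix},\qquad
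  \mathcal J=\mathbf J_j\oplus\mathcal J',
\]
and with error $E=\mathbf Q_j\left((0\oplus E')-E_j\right)\mathbf Q_j^\top$. The
errors are only multiplied by orthogonal matrices, so
$\|E\|\le\|E'\|+\|E_j\|$. Likewise,
$\|\mathcal R\|^2\le\|\mathcal R'\|^2+\|\mathbf R_j\|^2$. Summing (\ref{eq:growth})
over $j$, and using $\sum_{j\le h}j\le h^2$, gives (\ref{eq:factorization}).

If $\mathcal R$ has zeros on its diagonal, replace them by nonzero numbers so small
that the error stays below $\delta$. By Sylvester's law of inertia, the right side of
(\ref{eq:factorization}) is then nonsingular with exactly $\nu$ negative eigenvalues.
Weyl's inequality gives (\ref{eq:count}). This proves Claim \ref{claim:main}.

\subsection{The error in a solve}\label{sec:solve}

We prove Claim \ref{claim:solve}. If $A$ has no eigenvalue in $(-\delta,\delta)$, then
$A+E$ is nonsingular, and so is $\mathcal R$. The diagonal of $\mathcal R$ consists of
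the diagonals of the nodes' $R_1$, so these are nonsingular too.

Let $f_j$ and $x_j$ be the computed right-hand side and solution on the variables of
$A_j$, so that $f_0=f$ and $x_0=x$. Define the residual $r_j\equiv f_j-A_jx_j$. Fix a
round $j$, and drop the subscript from $\mathbf Q_j$, $\mathbf R_j$, and
$\mathbf J_j$. Let $v$ and $\xi$ stack the vectors that this level computes in
(\ref{eq:up}) and (\ref{eq:down}), and let
$\tilde x\equiv\left[\begin{smallmatrix}\xi\\x_j\end{smallmatrix}\right]$. Both sweeps
are substitutions, with the triangular matrix
$\left[\begin{smallmatrix}R_1&R_2\\0&I\end{smallmatrix}\right]$ or its transpose.
Different nodes act on disjoint coordinates. So for $p$ large enough, (F4) and Claim
\ref{claim:node} give
\begin{align*}
  (\mathbf R+\Delta_1)^\top v+\begin{bmatrix}0\\f_j+g_1\end{bmatrix}
    &=\mathbf Q^\top f_{j-1}+g_2,\\
  (\mathbf R+\Delta_2)\tilde x&=\mathbf Jv,\\
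  x_{j-1}&=\mathbf Q(\tilde x+g_3),
\end{align*}
where
\[
  \|\Delta_1\|,\|\Delta_2\|\le\eps\|\mathbf R\|,\qquad
  \|g_1\|\le\eps\|f_j\|,\qquad\|g_2\|\le\eps\|f_{j-1}\|,\qquad\|g_3\|\le\eps\|\tilde x\|.
\]
The second equation gives $\|v\|\le2\|\mathbf R\|\|\tilde x\|$. The third gives
$\|x_j\|\le\|\tilde x\|\le\|x_{j-1}\|/(1-\eps)$. Since $(1-\eps)^h\ge1/2$, every
$x_j$ and $\tilde x$ has norm at most $2\|x\|$.

Substituting the three equations and (\ref{eq:level}) into the definition of
$r_{j-1}$ gives
\[
  \mathbf Q^\top r_{j-1}
  =\begin{bmatrix}0\\r_j+g_1\end{bmatrix}-g_2+\Delta_1^\top v
  +\mathbf R^\top\mathbf J\Delta_2\tilde x-E_j\tilde x
  -\mathbf Q^\top A_{j-1}\mathbf Qg_3.
\]
Let $\tau\equiv\eps h\|A\|\|x\|$. By (\ref{eq:growth}), the last four terms have norms
at most $8\tau$, $4\tau$, $8\tau$, and $4\tau$. Writing $f_j=r_j+A_jx_j$ shows that
$\|g_1\|\le\eps\|r_j\|+4\tau$, and similarly $\|g_2\|\le\eps\|r_{j-1}\|+4\tau$.
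Therefore
\[
  (1-\eps)\|r_{j-1}\|\le(1+\eps)\|r_j\|+32\tau.
\]
The vector $r_h$ is empty, and $(1+\eps)^h/(1-\eps)^h\le4$, so
$\|r_0\|\le128h\tau=128\,\eps h^2\|A\|\|x\|$.

If $r_0=0$, take $\Delta A=0$. Otherwise $x\ne0$, and we take $\Delta A$ to be
$\|r_0\|/\|x\|$ times a symmetric orthogonal matrix, a reflection or the identity,
that maps $x/\|x\|$ to $r_0/\|r_0\|$. Then $(A+\Delta A)x=f$, which proves the claim.

\section{Shallow separator trees}\label{sec:trees}

We prove Claim \ref{claim:trees}. A subproblem is a set $Y$ of vertices, some of which
are marked as already belonging to an ancestor. We start with all the vertices and no
marks. To \emph{split} a subproblem, choose a separator $S$ of the graph induced on
$Y$, with sides $Y_1$ and $Y_2$. Create a node whose set $V_t$ is the unmarked part of
$S$, mark all of $S$, and pass $Y_1\cup S$ and $Y_2\cup S$ to the node's children.
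Empty subproblems are discarded. By induction, all the neighbors of an unmarked vertex
of $Y$ lie in $Y$. So this process builds a separator tree, and $\partial_t$ is
contained in the set of vertices that were marked when $t$ received its subproblem.

Consider a subproblem with $N$ vertices, $\mu$ of them marked. If $N$ is at most a
threshold $n_0$, put its unmarked vertices in a leaf. Otherwise perform a \emph{double
split}. First split it with unit weights on the marked vertices only. Then split both
children with unit weights on all their vertices. Write $\sigma=\sigma(N)$. A double
split creates at most three nodes, each with $w_t\le\mu+2\sigma$, and at most four new
subproblems. Outside the separators just chosen, the new subproblems are disjoint. If
the $i$th has $n_i$ vertices there, of which $m_i$ are marked, its total counts $N_i$
and $\mu_i$ satisfy
\begin{align*}
  N_i&\le n_i+2\sigma,& n_i&\le\tfrac23N,&\textstyle\sum_in_i&\le N,\\
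  \mu_i&\le m_i+2\sigma,& m_i&\le\tfrac23\mu,&\textstyle\sum_im_i&\le\mu.
\end{align*}
We choose $n_0$ so that $\sigma(N)\le N/60$ for $N>n_0$. Then $N_i\le0.7N$, and so
$h=O(\log n)$.

\subsection{Bounded treewidth}

Take $\sigma=b+1$ and $n_0=60\sigma$. Since $\mu_i\le\frac23\mu+2\sigma$, induction
gives $\mu\le6\sigma$ before every double split. Hence $w\le60\sigma$.

To count the nodes, group the subproblems that undergo a double split by size. Class
$k\ge0$ contains those with $n_0(10/7)^k<N\le n_0(10/7)^{k+1}$. Since $N_i\le0.7N$, no
member of a class descends from another, so their unmarked sets are disjoint. Each
unmarked set has at least $N-6\sigma\ge0.9N$ vertices. Class $k$ therefore has at most
$0.7^kn/(0.9n_0)$ members. Summing over $k$ shows that there are $O(n/b)$ nodes, so
$\sum_tw_t^3=O(nb^2)$.

\subsection{Separators of size $cN^\gamma$}

Since $1/3<\gamma<1$, we can take the constant $n_0$ so large that, for some constant
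$\rho<1$ and all $N>n_0$,
\[
  \sum_iN_i^{3\gamma}\le(0.7N)^{3\gamma-1}(N+8\sigma)\le\rho N^{3\gamma}.
\]
We also have $\sum_im_i^3\le\frac49\mu^3$ and
$(m_i+2\sigma)^3\le\frac32m_i^3+O(\sigma^3)$. So for a constant $c_1$,
\[
  \sum_i\mu_i^3\le\tfrac23\mu^3+c_1N^{3\gamma}.
\]
The nodes created by the double split contribute at most $c_2(\mu^3+N^{3\gamma})$ to
$\sum_tw_t^3$, for another constant $c_2$. Set
\[
  K_1\equiv3c_2,\qquad K_2\equiv\max\left(n_0^3,\;\frac{c_2+K_1c_1}{1-\rho}\right).
\]
We show by induction on $N$ that the subtree built from a subproblem has
$\sum_tw_t^3\le K_1\mu^3+K_2N^{3\gamma}$. This holds for a leaf because
$K_2\ge n_0^3$. For a double split, the sum is at most
\[
  c_2(\mu^3+N^{3\gamma})+K_1\left(\tfrac23\mu^3+c_1N^{3\gamma}\right)+K_2\rho N^{3\gamma}
  \le K_1\mu^3+K_2N^{3\gamma}.
\]
At the root $\mu=0$, so $\sum_tw_t^3\le K_2n^{3\gamma}$. This also implies
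$w=O(n^\gamma)$.

\section{An example of splitting by sign}\label{sec:example}

\begin{example}
  Let $\alpha>0$ be tiny, and take a single boundary variable with
  \[
    F=\begin{bmatrix}\alpha&&\\&4\alpha&\\&&-\tfrac45\alpha\end{bmatrix},\qquad
    C=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad N=1.
  \]
  Ordinary elimination computes the Schur complement as
  $1-\frac1\alpha-\frac1{4\alpha}+\frac5{4\alpha}$. Its true value is $1$, but the
  rounding errors can be of order $u/\alpha$.

  Rotating all of $F$ at once, so that two of its variables decouple from the
  boundary, doesn't help. The decoupled space is the kernel of $C^\top$. It contains
  $F^{-1}C$, which is $F$-orthogonal to that whole space. So the block we would have
  to eliminate is exactly singular.

  Algorithm \ref{alg:node} rotates only the positive half. With
  $Z_+=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$,
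  \[
    Z_+^\top\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}0\\\sqrt2\end{bmatrix},\qquad
    Z_+^\top D_+Z_+=\frac\alpha2\begin{bmatrix}5&-3\\-3&5\end{bmatrix}.
  \]
  It eliminates the first variable, records one positive sign, and leaves
  $G_+=\frac85\alpha$. The lifted matrix (\ref{eq:lifted}) is
  \[
    \begin{bmatrix}\tfrac85\alpha&0&\sqrt2\\0&-\tfrac45\alpha&1\\\sqrt2&1&1\end{bmatrix}.
  \]
  It has the same Schur complement on the boundary variable as the original matrix,
  and its entries stay bounded as $\alpha\to0$.
\end{example}

\end{document}
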